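\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\U}{\mathcal U}
\newcommand{\R}{\mathbb R}

\title{Greed Without Regret: Sharp Market-Share Thresholds\\ for Learning in Production Economies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A firm that divides its capital among several Tullock contests can be greedy, accounting for its effect on prices, or it can follow prices. Cheung, Leonardos and Piliouras showed that a greedy rule, Gradient Ascent, can be chaotic, while a price-following rule, Proportional Response, converges. We show that in the absence of dominant firms the dividing line is regret rather than greed.

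Suppose that valuations are sums of linear, Cobb--Douglas or substitutes CES functions, and that some equilibrium has positive prices and gives no greedy firm more than half of a good. Then prices converge to that equilibrium, outside a vanishing fraction of rounds, under \emph{every} mixture of no-regret greedy firms, no-regret price followers and linear Proportional Response firms. If all firms are greedy, the Nash equilibrium is the only coarse correlated equilibrium, and play converges to it in this sense exactly when no firm has regret.

We also find where this ends. For greedy firms with linear valuations, the sharp threshold on the largest equilibrium share is $s^*=0.7044\ldots$, the real root of $s(2-s)^2=4(1-s)$. Above it, no-regret firms can profitably divide the markets among themselves. For shares at most $1/k$ and sums of CES valuations with exponents at least $\rho$, convergence is guaranteed if and only if $\rho\ge-(k-2)/(2k-2)$.
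\end{abstract}

\section{Introduction}

Miners spread their resources over several blockchains, and workers spread their effort over several crowdsourcing tasks. In each case an agent with limited capital enters many contests at once and receives a share of each prize in proportion to her bid. Cheung, Leonardos and Piliouras \cite{CLP} asked which learning protocols behave well in such \emph{production economies}. They proved that Gradient Ascent (GA) on a firm's true profit can be Li--Yorke chaotic. They also proved that if all firms ignore their market power and run Proportional Response (PR), then spending converges to a market equilibrium. They concluded in favor of price-taking protocols over game-theoretic ones.

This leaves two questions. The first is whether greed really causes the instability, since the chaos result concerns one algorithm with a large enough constant step size. The second is what happens when firms do not share a protocol. In a distributed economy, some will follow prices, others will exploit their market power, and their algorithms will differ.

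The usual protocol-free assumption is that firms have \emph{no regret}. In general it yields only a coarse correlated equilibrium (CCE), which allows prices to fluctuate forever. The standard route to a stronger conclusion is social concavity \cite{EMN}, which covers a single contest with linear valuations. With several goods it fails unless the firms' valuation vectors are proportional.\footnote{For positive weights $\mu_i$, the revenue $\sum_{i,j}\mu_iv_{ij}y_{ij}$ is homogeneous of degree zero in the bids. Such a function is concave only if it is constant on positive profiles, which forces $\mu_iv_{ij}$ to be independent of $i$.}

\paragraph{Our contribution.}
We answer both questions in terms of one observable quantity, the largest share that a greedy firm holds of any good at equilibrium.

Our first result (Theorem~\ref{thm:main}) covers all no-regret protocols at once. Suppose that valuations are linear or CES substitutes, and that no greedy firm holds a majority of any good at some equilibrium with positive prices. Then any population of no-regret and PR firms drives prices to that equilibrium, outside a vanishing fraction of rounds. The limit is exact, and neither the number of firms nor the number of goods is restricted. Price fluctuations are bounded by total regret, with a constant that depends only on the largest share when that share is below one half. For greedy firms the converse also holds, so the well-behaved plays are precisely those without regret. In these economies, persistent chaos among greedy firms always means that some firm would have done better by never changing its bid.

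Our second result (Theorem~\ref{thm:linear}) concerns greedy firms with linear valuations, the model of \cite{CLP}. Here the guarantee extends to all shares below $s^*=0.7044\ldots$. In this range GA itself converges geometrically from any start with positive prices, once its constant step size is small enough.

Our third result (Theorem~\ref{thm:sharp}) shows that the thresholds are sharp. For each share above $s^*$ there is a duopoly in which no-regret firms raise their profits by periodically leaving each market to its stronger firm. For substitutes, one half cannot be improved. Complements are tolerated in less concentrated economies, down to an elasticity of substitution of $2/3$. At that elasticity the guarantee fails for arbitrarily small shares.

\paragraph{Other Related Work.}
The closest earlier work is that of Even-Dar, Mansour and Nadav \cite{EMN} on socially concave games. Like them, we use a weighted sum of deviation gains, an idea that goes back to \cite{NI}. Our weights depend on the equilibrium, and the weighted sum of profits need not be concave. No-regret learning in a single Cournot market is studied in \cite{NP,SZ}. Ben Mazziane et al.\ \cite{BMAD} prove convergence of particular gradient methods in a repeated Kelly auction under diagonal strict concavity. Ahunbay and Bichler \cite{AB} study uniqueness of CCEs in first-price and all-pay auctions, and Nisan and Zerah \cite{NZ} exhibit collusive CCEs in Bertrand competition.

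With several goods, Feldman, Lai and Zhang \cite{FLZ} showed that the Nash equilibrium need not be unique. Our duopoly is a quasi-linear version of their opposite-weights game. Cole and Tao \cite{CT} bound the welfare loss of no-regret play in large Fisher markets. Ghosh \cite{Gh} analyzes continuous-time best response in trading post and lottery Blotto games. He proves convergence in several regimes, one of which bounds equilibrium shares by $3/4$, and constructs cycles in others. We know of no earlier result that gives a unique CCE for these multi-good games with general heterogeneous valuations.

Convergence of PR is known for linear, quasi-linear and gross substitutes markets \cite{Zh,BDX,GK,CLP,CCT}, and under asynchronous updates \cite{KLN}. These analyses have every buyer use PR. We borrow their Kullback--Leibler potential to handle PR firms with other kinds of rivals.

\paragraph{Paper Outline.}
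Section~\ref{sec:model} sets up the model and Section~\ref{sec:results} states the theorems. Section~\ref{sec:noregret} reduces convergence to an inequality about one good and proves it. Section~\ref{sec:sharp} treats linear valuations and sharpness. The remaining proofs are in the appendix.

\section{Models and Definitions}\label{sec:model}

\paragraph{Production Economy.}
There are firms $N=\{1,\dots,n\}$ and goods $M=\{1,\dots,m\}$. Firm $i$ has capital $K_i>0$ and chooses a bid in $B_i=\{b_i\in\R^m_{\ge0}:|b_i|\le K_i\}$, where $|b_i|=\sum_jb_{ij}$. The price of good $j$ is $p_j=\sum_ib_{ij}$. Firm $i$ receives the share $y_{ij}=b_{ij}/p_j$, or $0$ if $p_j=0$. Its profit is
\[u_i(b)=U_i(y_i)-\alpha_i|b_i|,\qquad \alpha_i\ge0 .\]
The \emph{valuation} $U_i:\R^m_{\ge0}\to\R$ is continuous, concave and nondecreasing, and it increases strictly when all coordinates do. It is \emph{linear} if $U_i(y)=\sum_jv_{ij}y_j$. The \emph{quasi-linear} economy of \cite{CLP} has linear valuations and $\alpha_i=1$. The case $\alpha_i=0$ is the trading post game of \cite{FLZ}.

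\begin{definition}[Valuation classes]
For $\rho\le1$ let $\ell_\rho(x)=(x^\rho-1)/\rho$, with $\ell_0=\ln$. The class $\U_\rho$ consists of the valuations that, on the positive orthant, are convex functions of $(\ell_\rho(y_1),\dots,\ell_\rho(y_m))$.
\end{definition}

The class $\U_\rho$ is closed under sums and under rescaling of coordinates. It grows as $\rho$ decreases, because $\ell_{\rho'}\circ\ell_\rho^{-1}$ is convex for $\rho'\ge\rho$. Since $\ell_\rho^{-1}$ is convex, it contains the CES function $\ell_\rho^{-1}(\sum_j\beta_j\ell_\rho(y_j))$ for every probability vector $\beta$. This function has exponent $\rho$ and elasticity of substitution $1/(1-\rho)$. In particular, $\U_0$ contains all sums of linear, Cobb--Douglas and substitutes CES valuations.

\paragraph{Greedy Firms and Price Followers.}
Each firm is either \emph{greedy} ($\theta_i=1$) or a \emph{follower} ($\theta_i=0$). At a profile $b$, firm $i$ evaluates an alternative bid $z\in B_i$ by
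\[\tilde u_i(z;b)=U_i\Big(\Big(\frac{z_j}{p_j+\theta_i(z_j-b_{ij})}\Big)_{j\in M}\Big)-\alpha_i|z| .\]
For a greedy firm this is the true profit $u_i(z,b_{-i})$. A follower holds prices fixed. In both cases $\tilde u_i(b_i;b)=u_i(b)$.

\begin{definition}[Equilibrium]
An \emph{equilibrium} is a profile $b^*$ with positive prices $p^*$ such that each $b_i^*$ maximizes $\tilde u_i(\cdot\,;b^*)$ over $B_i$. Its \emph{concentration} is $s=\max_{i,j}\theta_iy^*_{ij}$.
\end{definition}

This is a Nash equilibrium when all firms are greedy, and a market equilibrium when all are followers. The next proposition, proved in Appendix~\ref{app:eq}, gives a condition on primitives that ensures low concentration.

\begin{proposition}\label{pr:twins}
Consider a quasi-linear economy in which every good has positive value to some firm. Suppose that each greedy firm has a twin, that is, another greedy firm with the same valuation and capital. Then there is an equilibrium of concentration at most $1/2$.
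\end{proposition}

\paragraph{Learning.}
A \emph{play} is any sequence of profiles $b^0,b^1,\dots$. When followers are present, we require all prices in the play to be positive, so that $\tilde u_i$ is defined. The \emph{regret} of firm $i$ is
\[R_i(T)=\sup_{z\in B_i}\sum_{t<T}\big[\tilde u_i(z;b^t)-u_i(b^t)\big].\]
The firm has \emph{no regret} if $\limsup_TR_i(T)/T\le0$. A greedy firm's profit is bounded and concave in its own bid, so it can guarantee this, for example by exponential weights over $B_i$.

A \emph{PR firm} is a follower with a linear valuation and $\alpha_i=1$ that runs the protocol \textsf{PR-QLIN} of \cite{CLP}. It starts from a positive bid vector and updates by
\[b_{ij}^{t+1}=v_{ij}y_{ij}^t\cdot\min\{1,K_i/S_i^t\},\qquad S_i^t=\sum_jv_{ij}y^t_{ij}.\]

A bounded sequence $x^t$ converges to $x^*$ \emph{in density} if $\frac1T\sum_{t<T}\|x^t-x^*\|\to0$. Equivalently, it converges once a vanishing fraction of rounds is deleted. Nothing stronger can follow from no regret alone, since a vanishing fraction of rounds does not affect the regret condition.

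When all firms are greedy, a \emph{CCE} is a distribution over profiles with $\mathbb E\,u_i(z,b_{-i})\le\mathbb E\,u_i(b)$ for all $i$ and all $z\in B_i$.

\begin{definition}[Universal learnability]
Let all firms be greedy. An equilibrium $b^*$ is \emph{universally learnable} if (a) the point mass at $b^*$ is the only CCE, and (b) a play converges to $b^*$ in density if and only if every firm has no regret.
\end{definition}

\section{Our Main Results}\label{sec:results}

Below, $\lambda_i>0$ is firm $i$'s marginal value of money at $b^*$ (Lemma~\ref{lem:support}). In a quasi-linear economy $\lambda_i\ge1$. We write $\KL(z\|z')=\sum_j(z_j\ln(z_j/z_j')-z_j+z_j')$.

\paragraph{Arbitrary Populations of Learners.}
For $-\frac12<\rho\le0$ put
\[\bar s(\rho)=\frac{1+2\rho}{2+2\rho}.\]
The main case is $\bar s(0)=1/2$.

\begin{theorem}\label{thm:main}
Let $-\frac12<\rho\le0$, let all valuations lie in $\U_\rho$, and let $b^*$ be an equilibrium of concentration $s\le\bar s(\rho)$.
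\begin{enumerate}[label=(\roman*)]
\item If each firm has no regret or is a PR firm, then $p^t\to p^*$ in density.
\item Every play satisfies, for every $T$,
\begin{equation}\label{eq:rate}
\frac{\bar s(\rho)-s}{1-s}\sum_{t<T}\sum_{j}\frac{(p_j^t-p_j^*)^2}{\max\{p_j^t,p_j^*\}}\ \le\ \sum_i\frac{R_i(T)}{\lambda_i}.
\end{equation}
For each PR firm, the term $R_i(T)/\lambda_i$ may be replaced by the constant $\KL(b_i^*\|b_i^0)$.
\item If all firms are greedy, then $b^*$ is universally learnable.
\end{enumerate}
\end{theorem}

The theorem applies to every economy in Proposition~\ref{pr:twins}. If all firms are PR firms, the right side of \eqref{eq:rate} is bounded, so $p^t\to p^*$ in the ordinary sense. This recovers the convergence of prices in \cite{CLP}.

\paragraph{Linear Valuations and Gradient Ascent.}
Let $s^*=0.7044\ldots$ be the real root of the increasing polynomial $s(2-s)^2-4(1-s)$. Projected GA is the rule $b_i^{t+1}=\Pi_{B_i}(b_i^t+\eta\nabla_iu_i(b^t))$, where $\Pi$ is the Euclidean projection.

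\begin{theorem}\label{thm:linear}
Let all firms be greedy with linear valuations, and let $b^*$ be an equilibrium of concentration $s<s^*$.
\begin{enumerate}[label=(\roman*)]
\item The equilibrium $b^*$ is universally learnable. Moreover, there is $\gamma>0$, depending on the economy, such that every play satisfies $\gamma\sum_{t<T}\|b^t-b^*\|^2\le\sum_iR_i(T)/\lambda_i$.
\item For every $b^0$ with positive prices there is $\eta_0>0$ such that projected GA with any constant step size $\eta\in(0,\eta_0]$ converges to $b^*$ at a geometric rate.
\end{enumerate}
\end{theorem}

\paragraph{Sharpness.}
Call an equilibrium $b^*$ of an economy of greedy firms \emph{escapable} if there is a profile $\hat b$ with $\hat p\ne p^*$ such that, for all small $\epsilon>0$, playing $\hat b$ with probability $\epsilon$ and $b^*$ otherwise is a CCE. For large $L$, the play that uses $\hat b$ in every $L$-th round and $b^*$ otherwise then has no regret. Its prices do not converge in density.

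\begin{theorem}\label{thm:sharp}
\begin{enumerate}[label=(\roman*)]
\item For every $s\in(s^*,1)$, some quasi-linear economy with two firms and two goods has an escapable equilibrium of concentration $s$. In the resulting CCEs both firms earn more than at that equilibrium.
\item Let $\rho\le0$, and let $a_1,\dots,a_k\in(0,1)$ sum to $1$ and satisfy $\sum_la_l/(1-a_l)>2(1+\rho)$. Then some economy has an escapable equilibrium of concentration $\max_la_l$, with valuations that are sums of CES functions with exponents at least $\rho$.
\end{enumerate}
\end{theorem}

\begin{remark}
For an integer $k\ge2$ let $\rho_k=-(k-2)/(2k-2)$. Then $\bar s(\rho_k)=1/k$ and $2(1+\rho_k)=k/(k-1)$. Take $a_l=1/k$ in part (ii) and compare with Theorem~\ref{thm:main}:
\begin{center}
\emph{concentration at most $1/k$ guarantees universal learnability in $\U_\rho$ if and only if $\rho\ge\rho_k$.}
\end{center}
For $\rho=\rho_k$, any slightly unequal shares satisfy the hypothesis of (ii), by strict convexity of $a/(1-a)$. So the bound $1/k$ cannot be raised. For $\rho\le-1/2$ the hypothesis always holds, and no positive bound on concentration suffices.
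\end{remark}

\section{No-Regret \& Proportional Response Dynamics}\label{sec:noregret}

The proof of Theorem~\ref{thm:main} has two steps. We first express each firm's regret in units of money, which removes valuations and budgets from the problem. We then prove an inequality about a single good.

\paragraph{From Many Goods to One.}
Fix an equilibrium $b^*$ of concentration less than $1$, and put $a_{ij}=y^*_{ij}$ and $w_{ij}=1/(1-\theta_ia_{ij})$. The following lemma is proved in Appendix~\ref{app:eq}.

\begin{lemma}\label{lem:support}
Let $U_i\in\U_\rho$. There is $\lambda_i>0$ with $\lambda_i\ge\alpha_i$, and with $\lambda_i=\alpha_i$ unless $|b_i^*|=K_i$, such that for all $y\in\R^m_{\ge0}$ and $\pi\in\R^m_{>0}$,
\begin{align}
U_i(y)&\le U_i(a_i)+\lambda_i\sum_jp_j^*w_{ij}(y_j-a_{ij}),\label{eq:upper}\\
U_i\big((a_{ij}/\pi_j)_j\big)&\ge U_i(a_i)+\lambda_i\sum_jp_j^*w_{ij}a_{ij}\,\ell_\rho(1/\pi_j).\label{eq:lower}
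\end{align}
\end{lemma}

Consider one good and drop the index $j$. Let $x_i=b_{ij}/p_j^*$ be the bids in units of the equilibrium price, so that $r=\sum_ix_i$ is the relative price and $y_i=x_i/r$. If firm $i$ switches to its equilibrium bid, it expects the relative price $\pi_i=r+\theta_i(a_i-x_i)$ and the share $a_i/\pi_i$. Define
\[\phi_i=w_i\big[a_i\ell_\rho(1/\pi_i)-(y_i-a_i)\big]+x_i-a_i,\qquad \Phi_\rho(a,x)=\sum_i\phi_i .\]
Here and below, terms involving $\pi_i$ are omitted when $a_i=0$. The case $x=0$, in which $y=0$, arises only if all firms are greedy.

Write $\phi_{ij}(b)$ for the value of $\phi_i$ on good $j$. The conditions on $\lambda_i$ give $\alpha_i(|b_i|-|b_i^*|)\ge\lambda_i(|b_i|-|b_i^*|)$. Together with \eqref{eq:upper} and \eqref{eq:lower}, this yields
\begin{equation}\label{eq:gain}
\frac{\tilde u_i(b_i^*;b)-u_i(b)}{\lambda_i}\ \ge\ \sum_jp_j^*\phi_{ij}(b).
\end{equation}
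Thus $\sum_{t<T}\sum_jp_j^*\phi_{ij}(b^t)\le R_i(T)/\lambda_i$. PR firms satisfy a bound on the same expression, which is why the protocols can be mixed. It is proved in Appendix~\ref{app:pr}.

\begin{lemma}\label{lem:pr}
If $\rho\le0$ and $i$ is a PR firm, then $\sum_{t<T}\sum_jp_j^*\phi_{ij}(b^t)\le\KL(b_i^*\|b_i^0)$, whatever the other firms do.
\end{lemma}

\paragraph{The One-Good Inequality.}
For $r>0$ put
\[e=1-r,\quad c_i=w_ia_i,\quad C=\sum_ic_i,\quad D=\sum_iw_i(y_i-a_i),\quad h(\pi)=\ell_\rho(1/\pi)+\pi-1 .\]
Since $w_i=1+\theta_ic_i$ and $\sum_i(y_i-a_i)=0$, we also have $D=\sum_i\theta_ic_i(y_i-a_i)$. Next, $1-\pi_i=e(1-\theta_ia_i)+\theta_ir(y_i-a_i)$. Multiplying by $c_i$ and summing gives the first identity below. Substituting it into $\Phi_\rho=\sum_ic_i\ell_\rho(1/\pi_i)-D-e$ gives the second:
\begin{equation}\label{eq:id}
\sum_ic_i(1-\pi_i)=e+rD,\qquad \Phi_\rho=\sum_ic_ih(\pi_i)-eD .
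\end{equation}
For $\rho>-1$, the function $h$ is strictly convex with minimum $h(1)=0$. The only term that can be negative is $-eD$, which is absent if all firms are followers. The next lemma controls it.

\begin{lemma}\label{lem:key}
Let $-\frac12<\rho\le0$ and $\bar s=\bar s(\rho)$. There is a continuous function $\omega$ on $[0,\infty)$, with $\omega(1)=0$ and $\omega>0$ elsewhere, such that whenever $\max_i\theta_ia_i\le s\le\bar s$,
\[\Phi_\rho(a,x)\ \ge\ \frac{\bar s-s}{1-s}\cdot\frac{(r-1)^2}{\max\{1,r\}}+\omega(r).\]
\end{lemma}

\begin{proof}
We have $\Phi_\rho(a,0)\ge\lim_{r\downarrow0}\Phi_\rho(a,ra)$, so we may assume $r>0$. Let $\nu=1/(1+\rho)=2(1-\bar s)\in[1,2)$. Since $h'(\pi)=1-\pi^{-1/\nu}$, for each $\kappa>-1$ the function $\kappa(1-\pi)-h(\pi)$ is maximized at $\pi=(1+\kappa)^{-\nu}$. The maximum is
\[H(\kappa)=\int_0^\kappa\big(1-(1+z)^{-\nu}\big)\,dz,\]
as both sides vanish at $\kappa=0$ and have the same derivative. Hence \eqref{eq:id} gives
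\begin{equation}\label{eq:tangent}
\Phi_\rho\ \ge\ \kappa e-CH(\kappa)-(e-\kappa r)D .
\end{equation}
Choose $\kappa=e/r$ if $r\ge1$, and $\kappa=e/(1-\bar se)$ if $r<1$. Then $e-\kappa r$ equals $0$ in the first case and $(1-\bar s)\kappa e$ in the second. In both cases $\kappa e\ge e^2/\max\{1,r\}$. Define
\[\omega(r)=(1-\bar s)\kappa e-H(\kappa).\]
Since $1\le w_i\le1/(1-s)$, we have $1\le C\le1/(1-s)$ and $D\le1/(1-s)-C$. So \eqref{eq:tangent} yields
\[\Phi_\rho\ge\kappa e-C\big((1-\bar s)\kappa e-\omega(r)\big)-(1-\bar s)\kappa e\Big(\frac1{1-s}-C\Big)=\frac{\bar s-s}{1-s}\,\kappa e+C\omega(r).\]
It remains to prove that $\omega(r)>0$ for $r\neq1$.

If $r>1$, Bernoulli's inequality with exponent $\nu/2<1$ gives
\[H(\kappa)=\int_{1/r}^1(z^{-\nu}-1)\,dz<\frac\nu2\int_{1/r}^1(z^{-2}-1)\,dz=\frac\nu2\cdot\frac{e^2}r=(1-\bar s)\kappa e .\]
If $0\le r<1$, then $\kappa>0$ and $e=\kappa/(1+\bar s\kappa)$. The integrand defining $H$ is strictly concave, so $H(\kappa)<\kappa\,(1-(1+\kappa/2)^{-\nu})$. As $0<2\bar s\le1$, two applications of Bernoulli's inequality give
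\[(1+\kappa/2)^{-\nu}=\frac{(1+\kappa/2)^{-2(1-2\bar s)}}{(1+\kappa/2)^{2\bar s}}\ \ge\ \frac{1-(1-2\bar s)\kappa}{1+\bar s\kappa}=1-(1-\bar s)e .\]
Thus $H(\kappa)<(1-\bar s)\kappa e$ in this case too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Psi(b)=\sum_jp_j^*\sum_i\phi_{ij}(b)$. By \eqref{eq:gain} and Lemma~\ref{lem:pr}, the sum $\sum_{t<T}\Psi(b^t)$ is at most the right side of \eqref{eq:rate}, with or without the replacement for PR firms. Applying Lemma~\ref{lem:key} to each good gives (ii).

Under the hypothesis of (i), the same lemma gives $\frac1T\sum_{t<T}\sum_jp_j^*\,\omega(p_j^t/p_j^*)\to0$. Prices are bounded, and $\omega$ is continuous and vanishes only at $1$. This proves (i).

For (iii), let all firms be greedy. If $r=1$, then $\Phi_\rho=\sum_ic_ih(\pi_i)$. This vanishes only if $x_i=a_i$ whenever $a_i>0$, and then $r=1$ forces $x=a$. With Lemma~\ref{lem:key}, we get $\Phi_\rho>0$ for all $x\ne a$. Moreover, $\Phi_\rho$ is continuous on $\{r\ge1/2\}$, and is at least $\min_{[0,1/2]}\omega>0$ elsewhere. By compactness,
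\begin{equation}\label{eq:gap}
\Psi\ge0,\quad\text{and $\Psi$ is bounded away from $0$ outside each neighborhood of $b^*$.}
\end{equation}
By \eqref{eq:gain}, every CCE has $\mathbb E\,\Psi\le0$, so it is the point mass at $b^*$. Likewise, a play without regret has $\frac1T\sum_{t<T}\Psi(b^t)\to0$, so it converges to $b^*$ in density.

Conversely, at $b^*$ the rivals of firm $i$ bid a positive total on every good. So the bounded function $u_i$ is uniformly continuous on the product of $B_i$ with a neighborhood of $b^*_{-i}$. If $b^t\to b^*$ in density, it follows that $R_i(T)/T\to\max_zu_i(z,b^*_{-i})-u_i(b^*)=0$.
\end{proof}

\section{Linear Valuations \& Sharpness}\label{sec:sharp}

\paragraph{Below the Threshold.}
Linear valuations lie in $\U_1$, so \eqref{eq:gain} holds with $\rho=1$. The resulting function $\Phi_1$ can tolerate a firm with a majority.

\begin{lemma}\label{lem:linear}
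Let all firms be greedy and let $\max_ia_i<s^*$. For each $R\geq 1$ there is $\gamma>0$ such that $\Phi_1(a,x)\ge\gamma\|x-a\|^2$ whenever $r\le R$.
\end{lemma}

The proof, in Appendix~\ref{app:linear}, reduces the problem to a duopoly whose weaker firm withdraws completely. Applying the lemma to each good gives, for some $\gamma>0$ and all profiles $b$,
\begin{equation}\label{eq:quad}
\sum_i\frac{u_i(b_i^*,b_{-i})-u_i(b)}{\lambda_i}\ \ge\ \Psi(b)\ \ge\ \gamma\|b-b^*\|^2 .
\end{equation}
Summing over rounds gives the bound in Theorem~\ref{thm:linear}(i). Since \eqref{eq:gap} holds, universal learnability follows as before. For part (ii), the difficulty is that gradients are unbounded near zero prices. Appendix~\ref{app:ga} shows that GA stays away from them.

\paragraph{Above the Threshold.}
We build CCEs by perturbing an equilibrium on rare occasions, in the spirit of \cite{GM}.

\begin{lemma}\label{lem:mix}
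Let all firms be greedy with $\alpha_i=1$, and let $b^*$ be an equilibrium of concentration less than $1$. Let $\hat b$ be a profile with $\hat p\ne p^*$. Suppose that for each $i$, the profile $(b_i^*,\hat b_{-i})$ has positive prices and $u_i(b_i^*,\hat b_{-i})<u_i(\hat b)$. Then $b^*$ is escapable.
\end{lemma}

\begin{proof}
Against $b^*_{-i}$, obtaining the shares $y$ costs $\sum_j(p_j^*-b^*_{ij})y_j/(1-y_j)$, which is strictly convex. Hence $b_i^*$ is the unique best response. By continuity, $u_i(z,\hat b_{-i})<u_i(\hat b)$ for all $z$ in an open neighborhood of $b_i^*$. Such a deviation gains in neither profile. By compactness, every other deviation loses at least a fixed positive amount at $b^*$, and it gains a bounded amount at $\hat b$. So no deviation is profitable for small $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i)]
Let $f=1-s$. Firm $i$ has capital $2$, and values its home good $i$ at $1/f$ and the other good at $1/s$. Let $b^*$ have each firm bid $s$ at home and $f$ away. Both prices are $1$ and all marginal profits vanish, so $b^*$ is an equilibrium.

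In $\hat b$, each firm bids $r=\sqrt{f/s}-f\in(0,1)$ at home and nothing away. Then
\[u_i(\hat b)-u_i(b_i^*,\hat b_{-i})=1-r-\frac f{s(f+r)}=1+f-2\sqrt{f/s}.\]
This is positive exactly when $s(2-s)^2>4(1-s)$, that is, when $s>s^*$. So Lemma~\ref{lem:mix} applies. Finally, $u_i(\hat b)-u_i(b^*)=2-r-f/s>0$.
\end{proof}

For part (ii), proved in Appendix~\ref{app:ces}, we make \eqref{eq:upper} and \eqref{eq:lower} nearly tight at the same time. Each contested good is paired with a complementary input sold on a deep market. A firm that adjusts this input from round to round faces constant returns, whereas a fixed bid faces the full curvature of its valuation.

\section{Conclusions}

When no firm is dominant and goods are not strong complements, firms need not ignore their market power or agree on a protocol in order to reach equilibrium prices. It is enough that each has no regret.

Our thresholds are worst-case statements, and a particular economy above them may still be universally learnable. We leave open the boundary case $s=s^*$, and the exact threshold in $\U_\rho$ for $0<\rho<1$ and between consecutive values $\rho_k$. Our bound on the GA step size is not explicit. It would also be interesting to know how far the thresholds move when firms have no swap regret.

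\appendix
\section{Equilibrium Characterization and Existence}\label{app:eq}

\subsection{Proof of Lemma~\ref{lem:support}}
Let $E(y)$ be the spending that firm $i$ considers necessary, at $b^*$, to obtain the shares $y$. For a follower, $E(y)=\sum_jp_j^*y_j$ on $\R^m_{\ge0}$. For a greedy firm, $E(y)=\sum_j(p_j^*-b_{ij}^*)y_j/(1-y_j)$ on $[0,1)^m$. In both cases $E$ is smooth and convex, and $\partial_jE(a_i)=p_j^*w_{ij}$.

The point $a_i$ maximizes $U_i-\alpha_iE$ subject to $E\le K_i$, and Slater's condition holds at $y=0$. So $a_i$ maximizes $U_i-\lambda_iE$ on the domain of $E$ for some $\lambda_i\ge\alpha_i$, with equality if $E(a_i)<K_i$. Strict monotonicity of $U_i$ forces $\lambda_i>0$. By concavity, for small $t>0$,
\[t\,\big(U_i(y)-U_i(a_i)\big)\le U_i(a_i+t(y-a_i))-U_i(a_i)\le\lambda_i\big(E(a_i+t(y-a_i))-E(a_i)\big).\]
Dividing by $t$ and letting $t\downarrow0$ proves \eqref{eq:upper}.

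Let $J$ be the support of $a_i$. For $z\in\ell_\rho(\R_{>0})^J$, let $V(z)$ be the value of $U_i$ at the point with coordinates $a_{ij}\ell_\rho^{-1}(z_j)$ on $J$ and $0$ elsewhere. The function $V$ is convex, because $\ell_\rho(ax)$ is affine in $\ell_\rho(x)$ and convexity passes to the faces of the orthant by continuity. By \eqref{eq:upper}, $V(z)\le V(0)+g\cdot z+o(\|z\|)$, where $g_j=\lambda_ip_j^*w_{ij}a_{ij}$. So the subgradient of $V$ at the interior point $0$ must be $g$. The subgradient inequality at $z_j=\ell_\rho(1/\pi_j)$ is \eqref{eq:lower}.\qed

\subsection{Proof of Proposition~\ref{pr:twins}}
Add an outside bid $\epsilon>0$ to every good. Then $\tilde u_i(z;b)$ is continuous, and concave in $z$. Restrict attention to the compact convex set of profiles in which identical greedy firms place identical bids. At such a profile these firms face the same problem, so Kakutani's theorem gives an equilibrium $b^\epsilon$ in this set. Every greedy share in $b^\epsilon$ is at most $1/2$.

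The first-order conditions at $b^\epsilon$ read $v_{ij}(1-\theta_iy_{ij})/p_j\le\lambda_i$, with equality if $b_{ij}>0$, where $\lambda_i=1$ or $|b_i|=K_i$. In the latter case $\lambda_iK_i\le\sum_jv_{ij}$. So the $\lambda_i$ are bounded uniformly in $\epsilon$, and $p_j\ge\max_iv_{ij}/(2\lambda_i)$ is bounded away from zero. The denominators in $\tilde u_i(z;b^\epsilon)$ are at least $p_j/2$. Hence optimality passes to any limit point of $b^\epsilon$ as $\epsilon\downarrow0$, and that point is the required equilibrium.\qed

\section{Missing Proofs in Section~\ref{sec:noregret}}\label{app:pr}

\begin{proof}[Proof of Lemma~\ref{lem:pr}]
Drop the index $i$. By \eqref{eq:upper}, $v_j\le\lambda p_j^*$, with equality if $b_j^*>0$. Put $\xi=\lambda\min\{1,K/S^t\}$. Whenever $b_j^*>0$, the bids $b_j^t$ stay positive and $b_j^{t+1}/b_j^t=\xi p_j^*/p_j^t$. Therefore
\[\KL(b^*\|b^t)-\KL(b^*\|b^{t+1})=\sum_jb_j^*\ln\frac{p_j^*}{p_j^t}+|b^*|\ln\xi+|b^t|-|b^{t+1}| .\]
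Since $\theta=0$ and $\ell_\rho\le\ln$,
\[\sum_jp_j^*\phi_j\le\sum_jb_j^*\ln\frac{p_j^*}{p_j^t}-p^*\cdot y^t+|b^t| .\]
Also $p^*\cdot y^t\ge S^t/\lambda=|b^{t+1}|/\xi$. So the decrease in $\KL$ exceeds $\sum_jp_j^*\phi_j$ by at least
\[|b^*|\ln\xi+|b^{t+1}|(1/\xi-1)\ \ge\ (|b^*|-|b^{t+1}|)\ln\xi .\]
If $\xi>1$, then $\lambda>1$ and $|b^*|=K$. If $\xi<1$, then $S^t>K$ and $|b^{t+1}|=K$. In both cases the last expression is nonnegative. Summing over $t$ and using $\KL\ge0$ completes the proof.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:sharp}}

\subsection{Proof of Lemma~\ref{lem:linear}}\label{app:linear}

\paragraph{Step 1: two formulas.}
Let $r>0$ and $\delta_i=a_i-x_i$, so that $\sum_i\delta_i=e$ and $\pi_i=r+\delta_i$. For $\rho=1$ we have $h(\pi)=(1-\pi)^2/\pi$. Eliminating $D$ from \eqref{eq:id} gives
\begin{equation}\label{eq:psi}
r\Phi_1=e^2-\sum_ic_i\psi(\delta_i),\qquad \psi(z)=\frac{z(e-z)}{r+z}=(1-\sqrt r)^2-\frac{(r+z-\sqrt r)^2}{r+z}.
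\end{equation}
Equivalently,
\[r\Phi_1=(1-\sqrt r)^2\big((1+\sqrt r)^2-C\big)+\sum_ic_i\frac{(\pi_i-\sqrt r)^2}{\pi_i}.\]
Here $C\le1/(1-s^*)<4$. So near $x=a$, the value $\Phi_1$ bounds a positive multiple of $(r-1)^2$, and of $\delta_i^2$ for each $i$ with $a_i>0$. The remaining $x_i$ are nonnegative and sum to $r-1+\sum_{a_i>0}\delta_i$. This proves the quadratic bound near $a$. The same formula shows that $\Phi_1>0$ whenever $r\ge1$ and $x\ne a$.

\paragraph{Step 2: merging the rivals.}
Let $0<r<1$. We show that $\Phi_1>0$. If $\max_ia_i\le1/2$, this follows from $\Phi_1\ge\Phi_0$ and Lemma~\ref{lem:key}. Otherwise let $a_1=s\in(1/2,s^*)$, and put $f=1-s$ and $\tau=\sum_{i\ne1}\delta_i\le f$. Then
\[c_1\psi(\delta_1)=\frac sf\cdot\frac{\tau(e-\tau)}{1-\tau},\qquad \sum_{i\ne1}c_i\le\frac fs .\]
If $\tau\le0$, then $\sum_ic_i\psi(\delta_i)\le(f/s)(1-\sqrt r)^2<e^2$, and \eqref{eq:psi} gives the claim.

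Assume $\tau>0$. Put $z_0=\min\{\tau,e/2\}$, and let $z$ maximize $\psi$ on $[z_0,\min\{f,e/2\}]$. Note that $\psi(z)>0$. We claim that every $i\ne1$ with $a_i>0$ satisfies
\begin{equation}\label{eq:merge}
\frac{\psi(\delta_i)}{1-a_i}\le\frac{\psi(z)}s .
\end{equation}
\begin{itemize}[leftmargin=*]
\item If $\delta_i\le0$, then $\psi(\delta_i)\le0$.
\item Suppose $\delta_i\ge z_0$. We have $\delta_i\le a_i\le f$, and $\psi$ decreases beyond $\sqrt r-r\le e/2$. Hence $\psi(\delta_i)\le\psi(\min\{\delta_i,e/2\})\le\psi(z)$, while $1-a_i\ge s$.
\item Suppose $0<\delta_i<z_0$. From $x_i\le f-\tau$ and $s\le1-z_0$ we get
\[1-a_i\ \ge\ s+z_0-\delta_i\ \ge\ s\,\frac{1-\delta_i}{1-z_0}.\]
Moreover $\psi(\zeta)/(1-\zeta)=Q/(r+Q)$ with $Q=\zeta(e-\zeta)$, and this increases for $\zeta\in[0,e/2]$. Hence $\psi(\delta_i)/(1-a_i)\le\psi(z_0)/s\le\psi(z)/s$.
\end{itemize}
This proves \eqref{eq:merge}, so $\sum_{i\ne1}c_i\psi(\delta_i)\le f\psi(z)/s$.

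Put $q=e-z$. Since $1-\tau\ge s$ and $\tau(e-\tau)\le z_0(e-z_0)\le zq$, we have $c_1\psi(\delta_1)\le zq/f$. As $\psi(z)=zq/(1-q)$, we conclude that
\begin{equation}\label{eq:two}
r\Phi_1\ \ge\ (z+q)^2-zq\,A(q),\qquad A(q)=\frac1f+\frac f{s(1-q)} .
\end{equation}
Here $0<z\le\min\{f,q\}$ and $q\le e-z_0=\max\{\delta_1,e/2\}\le s$.

\paragraph{Step 3: the duopoly bound.}
Let $\bar q=\max\{q,f\}$ and $r'=s-\bar q\ge0$. Then $A(q)\le A(\bar q)$ and
\begin{equation}\label{eq:ratio}
\frac{(z+q)^2}{zq}\ge\frac{(f+\bar q)^2}{f\bar q}.
\end{equation}
Indeed, if $q<f$ the right side is $4$. If $q\ge f$, use that the left side strictly decreases in $z$ on $(0,q]$. Direct expansion and the AM--GM inequality give
\[(f+\bar q)^2-f\bar q\,A(\bar q)=r'\Big(\frac f{s(r'+f)}+r'-1\Big)\ \ge\ r'\big(2\sqrt{f/s}-1-f\big).\]
The last factor is positive because $s<s^*$. So the right side of \eqref{eq:two} is positive if $r'>0$. If $r'=0$, then $q=s$ and $z=f-r<f$. In that case \eqref{eq:ratio} is strict, and the conclusion is the same.

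\paragraph{Step 4: compactness.}
As a function of $r\in[0,R]$ and of $y$ in the probability simplex,
\[\Phi_1=\sum_{a_i>0}\frac{c_i}{r(1-y_i)+a_i}-\sum_iw_iy_i+r-1\]
is continuous. At $r=0$ it is at least $\sum_{a_i>0}w_i-\max_iw_i-1$. This is positive, since at least two firms have $a_i>0$, and each of them has $w_i>1$. The value at $x=0$, where $y=0$, is larger still. Together with Steps 1--3, this shows that $\Phi_1$ is bounded away from zero outside each neighborhood of $a$. The local bound from Step 1 completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:linear}(ii)}\label{app:ga}

The gradient has entries $g_{ij}=v_{ij}(1-y_{ij})/p_j-\alpha_i$. One step of GA has the form
\[b^+_{ij}=\max\{0,\,b_{ij}+\eta(g_{ij}-\mu_i)\},\]
where $\mu_i\ge0$, and $|b_i^+|=K_i$ if $\mu_i>0$. Let $\bar v$ and $\underline v$ be the largest and the smallest positive $v_{ij}$, and let $\bar\alpha=\max_i\alpha_i$. At least two firms bid on each good $j$ at $b^*$, and they have $v_{ij}>0$. At any profile with positive prices, one of them has share at most $1/2$, and therefore $g_{ij}\ge\underline v/(2p_j)-\bar\alpha$.

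\paragraph{Step 1: a floor on prices.}
Take $\epsilon_{m+1}>0$ smaller than every $p_j^0$ and every $K_i/4$. For $k=m,\dots,1$ in turn, put $L_k=\bar\alpha+2\bar v/\epsilon_{k+1}$ and choose $\epsilon_k\in(0,\epsilon_{k+1}/4]$ so small that
\[\Gamma_k:=\frac{\underline v}{4\epsilon_k}-\bar\alpha>2nm^2L_k .\]
Write $p(S)=\sum_{j\in S}p_j$. We claim that for small $\eta$, the inequalities $p(S)\ge\epsilon_{|S|}$, for all nonempty $S\subseteq M$, are preserved. They hold initially. While they hold, the gradients are bounded, so for small $\eta$ one step changes each $p(S)$ by at most $\epsilon_1$. It therefore suffices to show that $p(S)$ does not fall when $|S|=k$ and $p(S)\le2\epsilon_k$.

In this case every $l\notin S$ has $p_l\ge\epsilon_{k+1}/2$, so $g_{il}\le L_k$. All gradient entries are at least $-L_k$. It follows that no firm's spending on $S$ falls by more than $\eta mL_k$. This is immediate if $\mu_i=0$. If $\mu_i>0$, the firm's total spending does not fall, and each of its bids outside $S$ rises by at most $\eta L_k$.

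Now take $j\in S$ and a firm $i$ with $g_{ij}\ge\Gamma_k$. If $\mu_i\le\Gamma_k/(2m)$, its spending on $S$ rises by at least $\eta(\Gamma_k/2-mL_k)$. Otherwise $|b_i^+|=K_i>3\epsilon_k\ge p^+(S)$, so $b^+_{il}>0$ for some $l\notin S$. That bid has fallen by at least $\eta(\Gamma_k/(2m)-L_k)$, so the firm's spending on $S$ rises by at least $\eta(\Gamma_k/(2m)-mL_k)$. In both cases $p(S)$ rises by at least $\eta(\Gamma_k/(2m)-nmL_k)>0$. This proves the claim.

\paragraph{Step 2: contraction.}
The rest is a standard argument. Use the inner product $\langle b,b'\rangle=\sum_ib_i\cdot b_i'/\lambda_i$ and its norm. On the compact convex set of profiles with all prices at least $\epsilon_1$, the map $g$ is Lipschitz with some constant $\Lambda$. Each profit is concave in the firm's own bid, so \eqref{eq:quad} gives $\langle g(b),b-b^*\rangle\le-\gamma'\|b-b^*\|^2$ on this set, for some $\gamma'>0$. Apply this at $b^+$. Together with the optimality condition of the projection, it gives
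\begin{align*}
\|b^+-b^*\|^2&\le\|b-b^*\|^2-\|b^+-b\|^2+2\eta\langle g(b),b^+-b^*\rangle\\
&\le\|b-b^*\|^2-\|b^+-b\|^2-2\eta\gamma'\|b^+-b^*\|^2+2\eta\Lambda\|b^+-b\|\,\|b^+-b^*\|\\
&\le\|b-b^*\|^2-(2\eta\gamma'-\eta^2\Lambda^2)\|b^+-b^*\|^2 .
\end{align*}
For $\eta\le\gamma'/\Lambda^2$, the squared distance shrinks by a factor of at least $1+\eta\gamma'$ in every round.\qed

\subsection{Proof of Theorem~\ref{thm:sharp}(ii)}\label{app:ces}

Let $s=\max_la_l$, $c_l=a_l/(1-a_l)$ and $C=\sum_lc_l$. Since $C>1$, we may replace $\rho$ by $\max\{\rho,-1/2\}$ without losing the hypothesis. Then $\nu=1/(1+\rho)\in[1,2]$ and $C\nu>2$. All firms below are greedy and have $\alpha_i=1$.

\paragraph{Step 1: a violation on one good.}
Add an entrant with $a_0=0$. For $r>1$ close to $1$, put $\pi=r^\nu$ and
\[x_l=a_l+r-\pi>0\quad(1\le l\le k),\qquad x_0=r-1+k(\pi-r)>0 .\]
These bids sum to $r$ and give $\pi_l=\pi$ for all $l\ge1$. So \eqref{eq:tangent} holds with equality for $\kappa=1/r-1$, and as $r\downarrow1$,
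\[\Phi_\rho(a,x)=\frac{e^2}r-CH(1/r-1)=\Big(1-\frac{C\nu}2+o(1)\Big)e^2 .\]
Fix $r$ so that this is negative, and let $y_l=x_l/r$.

\paragraph{Step 2: the economy.}
Take $n\ge k+1$ with $1/(n-1)\le s$. There are $n$ firms and $n$ \emph{main} goods. On main good $j$, firm $j+l \pmod n$ has \emph{role} $l$, for $l=0,\dots,k$. Thus each firm has each role exactly once. Each pair of a firm and a role $l\ge1$ also has an \emph{auxiliary} good, and we call this firm the good's owner.

Let $0<\mu<P$ be parameters, and put $\zeta=\mu/P$ and $\mu'=\mu/(1-\zeta)$. In $b^*$, role $l$ bids $a_l$ on its main good, and firms without a role there bid nothing. On each auxiliary good, the owner bids $\mu$ and every other firm bids $(P-\mu)/(n-1)$. A firm's valuation is the sum of the following terms.
\begin{itemize}[leftmargin=*]
\item For role $0$, its share of that main good.
\item For each role $l\ge1$, with share $y$ of the main good and share $z$ of the auxiliary good, the CES term
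\[W_l(y,z)=(c_l+\mu')\,\ell_\rho^{-1}\Big(\frac{c_l\,\ell_\rho(y/a_l)+\mu'\,\ell_\rho(z/\zeta)}{c_l+\mu'}\Big).\]
\item For each auxiliary good that it does not own, a linear term with coefficient $P/(1-\sigma)$, where $\sigma=(1-\zeta)/(n-1)$ is its share of that good in $b^*$.
\end{itemize}
Capitals are large enough not to bind at $b^*$ or at the profile $\hat b$ below.

At $b^*$, the marginal valuation of each of these goods is $p_j^*/(1-y_{ij}^*)$, so its marginal profit is zero. The firm does not value any other good and does not bid on it. By concavity, $b^*$ is an equilibrium. Its concentration is $s$ provided that $\zeta\le s$.

\paragraph{Step 3: the second profile.}
In $\hat b$, role $l$ bids $x_l$ on its main good and, if $l\ge1$, bids $\mu y_l/a_l$ on its auxiliary good. All other bids are as in $b^*$. The main goods now have price $r\ne1$.

We compute $u_i(b_i^*,\hat b_{-i})-u_i(\hat b)$ term by term. Auxiliary goods that firm $i$ does not own contribute zero, since its bids on them are unchanged. Role $0$ contributes $x_0-y_0=\phi_0$.

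Consider a role $l\ge1$, and let $P\to\infty$ with $\mu$ fixed. Then $\mu'\to\mu$. At $\hat b$ we have $z/\zeta\to y_l/a_l$, so $W_l\to(c_l+\mu)y_l/a_l$, at cost $x_l+\mu y_l/a_l$. After the deviation to $b_i^*$, the two shares are $a_l/\pi$ and $\zeta$, at cost $a_l+\mu$. So the contribution of role $l$ tends to
\[(c_l+\mu)\,\ell_\rho^{-1}\Big(\frac{c_l\,\ell_\rho(1/\pi)}{c_l+\mu}\Big)-\mu-\frac{c_ly_l}{a_l}+x_l-a_l .\]
Now let $\mu\to\infty$. Since $\ell_\rho^{-1}(t)=1+t+O(t^2)$, this tends to
\[c_l\,\ell_\rho(1/\pi)-\frac{y_l-a_l}{1-a_l}+x_l-a_l=\phi_l .\]
The total therefore tends to $\Phi_\rho(a,x)<0$ for every firm. Choose $\mu$ large and then $P$ large. Every profile $(b_i^*,\hat b_{-i})$ has positive prices, so Lemma~\ref{lem:mix} shows that $b^*$ is escapable.\qed

\end{document}
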